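# How Far Can Biased Cross-Validation Be Improved? An Exact Bound for Selectors Based on Short Binned Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

With a kernel of finite support, biased and unbiased cross-validation use only the gaps $|X_i-X_j|$ shorter than twice the bandwidth. We determine the best accuracy of any selector that sees only the table of binned gaps below a distance $H$. The bound is local asymptotic minimax at any smooth density, has an exact constant, and is attained. For a second-order kernel, $H$ of order $n^{-1/5}$, and a table of $m$ cells with $m\to\infty$ and $m=o(n^{1/5}/\log^2n)$, the smallest asymptotic relative standard deviation is
$$\frac{63\,(\int f^2)^{1/2}}{n\,H^{9/2}\int (f'')^2}.$$
When $H$ is twice the optimal triweight bandwidth, the standard deviations of biased and unbiased cross-validation are 1.99 and 9.91 times this value. A new criterion with no pilot bandwidth matches it. Under a corresponding limit on $m$, the theory extends to $H$ of order $n^{-1/9}$, where the root-$n$ rate first becomes possible. Some limit on $m$ is necessary: for light-tailed densities and bins of width $o(n^{-6})$, the short gaps alone yield a fully efficient root-$n$ selector.

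**Key Words:** Cross-validation; Smoothing parameters; Local asymptotic minimax bounds; U-statistics; Total variation

## 1. Introduction

### 1.1. Motivation and Scope

Scott and Terrell (1986) showed that unbiased cross-validation (UCV) and biased cross-validation (BCV) are two ways of weighting the same pairs of observations. Both select the bandwidth with relative error of order $n^{-1/10}$. For the triweight kernel, however, the change of weights divides the standard deviation by 4.98. They expected that better criteria exist, and asked whether leaving out more than one point would help.

Later selectors converge faster. Examples are those of Sheather and Jones (1991) and Savchuk, Hart, and Sheather (2010), and the root-$n$ rules of Chiu (1991) and Hall, Sheather, Jones, and Marron (1991). Fan and Marron (1992) found the best constant when the whole sample is used. All of these rules draw on pairs much farther apart than the bandwidth being selected. They leave open how much information lies in the pairs that cross-validation already uses.

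We answer this for binned data, the form in which Scott and Terrell ran their simulations. Their binned criteria are linear functions of one table, which counts the pairs lying $0,1,\dots,m$ bins apart. We allow any function of that table. This covers reweighted criteria, exhaustive leave-$d$-out versions, local averages of the curves, and rules that compare the UCV and BCV curves.

Section 2 gives the setting and Section 3 the exact bound. Section 4 presents a criterion that matches the bound, and Section 5 shows that the bound fails on an extremely fine mesh. Related work is discussed in Section 6, and all proofs are in Section 7. We write $R(g)=\int g^2$ and $R_j(f)=R(f^{(j)})$.

### 1.2. Example

Take a histogram with bin width $h$ of order $n^{-1/3}$, and let $N_l$ be the number of pairs lying $l$ bins apart. Scott and Terrell give two biased estimates of the asymptotic risk $1/(nh)+h^2R(f')/12$. One uses $N_0$ and $N_1$, and the other reaches to $N_2$. Their asymptotic variances are $1/12$ and $1/192$ in units of $R(f)/(n^2h)$.

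Our results show that, on a given mesh, no function of $N_0,N_1$ improves on $1/12$ in the local minimax sense. The value $1/192$ can be improved. The estimate
$$\frac1{nh}+\frac{2N_0+N_1-2N_2}{42\,n(n-1)h}$$
gives $1/252$, and no function of $N_0,N_1,N_2$ does better.

## 2. The Target and the Gap Table

Let $X_1,\dots,X_n$ be independent with density $f$. Fix an integer $p\ge1$ and a known constant $A>0$. The target is
$$h^*(f)=\{A/[nR_p(f)]\}^{1/(2p+1)}.\tag{2.1}$$
It minimizes the asymptotic mean integrated squared error of the histogram when $p=1$ and $A=6$. It does so for a second-order kernel $K$ when $p=2$ and $A=R(K)/\mu_2^2$, where $\mu_2=\int t^2K(t)\,dt$.

Choose a mesh $\delta=\delta_n$ and an integer $m=m_n$. Put $b(x)=\lfloor x/\delta\rfloor$ and $b_i=b(X_i)$. The *gap table* is $N=(N_0,\dots,N_m)$, where
$$N_l=\#\{i<j:\ |b_i-b_j|=l\}.$$
Let $M=2m+1$, and call $H=M\delta/2$ the *reach* of the table. The binned criteria in Section 5.2 of Scott and Terrell are functions of $N$ at every bandwidth $h\le m\delta/2$.

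We use the following conditions.

**(C1)** $f_0$ is an infinitely differentiable density whose derivatives are all integrable.

**(C2)** $nH^{4p+1}=O(1)$, and for some integer $J\ge p$, $\ n^2H^{4J+1}\to\infty$ and $n^2H^{4J+5}\to0$.

**(C3)** $m\ge J$ and $(mH+m^5/n)\log^2n\to0$.

Normal, Cauchy, lognormal, and finite normal mixture densities satisfy (C1). In the main case, $p=2$ and $H\asymp n^{-1/5}$, condition (C2) holds with $J=2$ and (C3) reads $4\le m=o(n^{1/5}/\log^2n)$.

For $0<\rho\le1$, let $\mathcal F_\rho$ be the set of infinitely differentiable densities $f$ with
$$f_0/2\le f\le2f_0,\qquad \sum_{k=0}^{4p+4}\int|f^{(k)}-f_0^{(k)}|\le\rho .$$
Any larger fixed number of derivatives gives the same results.

## 3. The Best Selector Based on the Gap Table

### 3.1. Normal Approximation of the Whole Table

Let $\mathcal E$ be the space of even sequences $a(l)$, $|l|\le m$, with inner product $\langle a,a'\rangle=\delta\sum_la(l)a'(l)$. Set $a(l)=0$ for $|l|>m$. Rescale the table to $Y\in\mathcal E$ by
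$$\langle a,Y\rangle=\frac2{n(n-1)}\sum_{l=0}^ma(l)N_l\qquad(a\in\mathcal E).\tag{3.1}$$
With $\tau$ a random variable having the triangular density on $[-1,1]$, define
$$q_j(l)=\frac{(l\delta)^{2j}}{(2j)!},\qquad \pi_j(l)=\frac{(-1)^j\delta^{2j}E(l+\tau)^{2j}}{(2j)!}.$$
Let $\Gamma(f)$ be the covariance matrix of $(f^{(2j)}(X))_{0\le j\le p}$ when $X$ has density $f$, and put
$$V_f=2R(f)I+4n\sum_{j,k=0}^p\Gamma_{jk}(f)\,q_j\otimes q_k .$$
Finally, obtain $\tilde Y$ from (3.1) by replacing $N$ with $N+U$, where $U$ is uniform on $[0,1)^{m+1}$ and independent of the data. Rounding down recovers $N$, so no information is lost.

**Theorem 3.1.** *Under (C1)–(C3), for small enough $\rho$, the total variation distance between the law of $n\tilde Y$ and*
$$\mathcal N\Big(n\sum_{j=0}^JR_j(f)\pi_j,\ V_f\Big)$$
*tends to zero uniformly over $f\in\mathcal F_\rho$.*

Thus the table behaves like a polynomial regression in which $R_p(f)$ is one coefficient. Total variation is needed because a selector may depend on the integers $N_l$ in any way.

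### 3.2. The Exact Bound

Let $w_0,\dots,w_J$ be the basis of $\mathrm{span}(\pi_0,\dots,\pi_J)$ with $\langle w_j,\pi_k\rangle=1\{j=k\}$, and write $w=w_p$. Define
$$s_n(f)^2=\frac{2R(f)\|w\|^2}{n^2}+\frac{4\Gamma_{pp}(f)}n,\qquad \sigma_n=\frac{s_n(f_0)}{(2p+1)R_p(f_0)}.$$

**Theorem 3.2.** *Assume (C1)–(C3) and fix $t>0$.*

*(a) For every $\rho$ and every sequence of possibly randomized selectors $\hat h$ that depend on the data only through $N$,*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_\rho}\Pr\nolimits_f\{|\hat h/h^*(f)-1|\le t\sigma_n\}\le2\Phi(t)-1 .$$

*(b) Let $\hat h$ be (2.1) with $R_p(f)$ replaced by $\langle w,Y\rangle$, and let $\hat h=1$ if this is not positive. Then*
$$\lim_{\rho\to0}\ \liminf_{n\to\infty}\ \inf_{f\in\mathcal F_\rho}\Pr\nolimits_f\{|\hat h/h^*(f)-1|\le t\sigma_n\}=2\Phi(t)-1 .\tag{3.2}$$

The selectors in (a) may use complete knowledge of $f_0$. The selector in (b) uses none.

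### 3.3. Explicit Constants

**Corollary 3.3.** *Assume (C1)–(C3). If $p=J=1$, then*
$$2\|w\|^2=\frac{1440}{\delta^5M(M^2-1)(M^2-4)}.$$
*If $p=2$, then*
$$\sigma_n^2=\frac1{25R(f_0'')^2}\left[\frac{4\,\mathrm{Var}\,f_0^{(4)}(X)}n+\frac{B^2R(f_0)}{n^2H^9}\right],\qquad B^2=2H^9\|w\|^2,\tag{3.3}$$
*and $B$ is bounded away from zero and infinity. For $J=2$,*
$$B=315\prod_{j=1}^4(1-j^2/M^2)^{-1/2}.$$
*As $m\to\infty$, $B\to1732.5$ for $J=3$ and $B\to5630.625$ for $J=4$.*

The first formula, with $\delta=h$ and $M=3,5$, gives the values in Section 1.2.

For $p=2$ and $H\asymp n^{-\alpha}$, the cases $J=2,3,4$ correspond to
$$2/13<\alpha<2/9,\qquad 2/17<\alpha<2/13,\qquad 1/9\le\alpha<2/17 .$$
The constant jumps when $R_3(f)$, and then $R_4(f)$, become visible nuisance parameters.

The first term of (3.3) is the bound of Fan and Marron. The second is the exact cost of limited reach. Under (C1)–(C3), a locally uniform root-$n$ rate therefore requires $H$ of order $n^{-1/9}$. Even at that order the full-sample bound is not attained.

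## 4. A Criterion That Matches the Bound

### 4.1. Legendre Cross-Validation

Let $p=2$, and let $K_4(x)=\frac{15}{32}(1-x^2)(3-7x^2)$ on $[-1,1]$, zero elsewhere. This is the standard fourth-order polynomial kernel. Define
$$LCV(h)=\frac{R(K)}{nh}-\frac{63\mu_2^2}{16\,n(n-1)h}\sum_{i\ne j}K_4\Big(\frac{X_i-X_j}{2h}\Big).\tag{4.1}$$
For $K$ supported on $[-1,1]$, this criterion uses the same pairs as UCV and BCV. It needs neither a pilot bandwidth nor derivatives of $K$. Its derivative in $h$ weights the gaps by the fourth Legendre polynomial.

**Theorem 4.1.** *Let $f$ satisfy (C1), let $h^*=h^*(f)$, and fix $b>1$. If $\tilde h$ minimizes (4.1) over $[h^*/b,bh^*]$, then $\tilde h/h^*-1$ is asymptotically normal with mean zero and standard deviation*
$$\frac{63\,R(f)^{1/2}}{n(2h^*)^{9/2}R(f'')}.\tag{4.2}$$

This is the leading term of $\sigma_n$ for $H=2h^*$ and $m\to\infty$.

### 4.2. Asymptotic Relative Variability

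Table I divides the standard deviations in Theorems 4.1 and 4.2 of Scott and Terrell by (4.2). It uses the kernel constants in their Table I.

**Table I.** Ratio of asymptotic standard deviation to the bound at reach $2h^*$.

| $K(t)\propto(1-t^2)^k$ | UCV | BCV | LCV |
|---|---|---|---|
| $k=2$ | 6.15 | – | 1 |
| $k=3$ (triweight) | 9.91 | 1.99 | 1 |
| $k=4$ | 14.99 | 3.13 | 1 |
| $k=5$ | 21.39 | 4.61 | 1 |

At this reach the triweight gain of 4.98 over UCV can be raised to 9.91, and no selector covered by Theorem 3.2 raises it further. At reach $2bh^*$ the bound is multiplied by $b^{-9/2}$, so its order is still $n^{-1/10}$.

## 5. Very Fine Meshes

The constant $B$ settles down as $m$ grows. One might therefore expect Theorem 3.2 to hold for every finer mesh. It does not. We add a tail condition, which normal, lognormal, and finite normal mixture densities satisfy.

**(C4)** There are intervals $I_n$ such that $f_0\ge n^{-11/20}$ on $I_n$ and $f_0$ has mass $o(n^{-1/2})$ outside $I_n$.

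**Theorem 5.1.** *Assume (C1) and (C4). If $H\ge n^{-2/5}$ and $\delta=o(n^{-6})$, then a selector depending on the data only through $N$ satisfies (3.2) with $\sigma_n$ replaced by*
$$\frac{2\,\Gamma_{pp}(f_0)^{1/2}}{(2p+1)R_p(f_0)\sqrt n}.$$

For $p=2$ this is the full-sample bound. The reason is arithmetic. On so fine a mesh, two gaps add up to a third only when they come from the same three observations. Almost the whole sample can then be reassembled from its unlabeled short gaps.

## 6. Discussion and Other Work

### 6.1. Related Work

Jones and Kappenman (1992) compare the variance constants of a class of $n^{-1/10}$ selectors that includes UCV and BCV. The lower bounds of Bickel and Ritov (1988), Hall and Marron (1991), and Fan and Marron (1992) allow the whole sample. On classes as smooth as $\mathcal F_\rho$ they are of order $n^{-1/2}$, and so cannot detect the second term of (3.3). Estimation of $R_p(f)$ by U-statistics is treated by Hall and Marron (1987). Hjort (2026) also approaches bandwidth selection through the density of a pair difference.

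Among linear estimates of a derivative, the minimum variance property of Legendre weights is classical. See Gasser, Müller, and Mammitzsch (1985), where $K_4$ also appears. Theorem 3.2 shows that no nonlinear use of the growing integer table improves on such weights. Theorem 5.1 shows that this is not automatic.

Several proof devices are borrowed. The symmetrization in Lemma 7.1 is of the kind used for quadratic statistics by Götze (1979). Passing to total variation through stability under shifts is also a known strategy; see Barbour, Luczak, and Xia (2018). The reassembly in Theorem 5.1 is a simple case of trilateration from unlabeled distances. Connelly, Gortler, and Theran (2020) describe that method and give more general reconstruction results on the line.

### 6.2. Discussion

The lower bound is local minimax and concerns binned gaps. It does not cover arbitrary functions of unrounded gaps, so the unbinned criteria in Table I are compared with it only through their limit laws. For $H\asymp n^{-1/5}$, we do not know where between $\delta=n^{-2/5}\log^2n$ and $\delta=n^{-6}$ the bound ceases to hold.

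All of the results are asymptotic. Scott and Terrell found a marked upward bias in BCV at moderate sample sizes, and LCV may share it. We have not studied its finite-sample behavior.

## 7. Proofs of Results

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $m$, or $f\in\mathcal F_\rho$. We write $d$ for total variation distance and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

In Sections 7.1–7.5, (C1)–(C3) hold, $\rho$ is small, and $n$ is large. Then $J\le2p$, $H\to0$, $H\ge n^{-2/5}$, $m\le n^{1/5}$, and $n\delta\to\infty$. Derivatives of $f$ through order $4p+3$ are uniformly bounded in $L_1$ and $L_\infty$.

### 7.1. Moments of the Table

*Linear independence.* The functions $1,f_0,f_0'',\dots,f_0^{(2J)}$ are linearly independent on $G=\{f_0>0\}$. To see this, suppose $\sum c_jf_0^{(2j)}=c_*$ on $G$, and hence on $\bar G$. If $\bar G\ne\mathbb R$, all derivatives vanish at a boundary point of $\bar G$. Otherwise they all tend to zero at infinity. In either case $c_*=0$ and the equation holds on $\mathbb R$. The Fourier transform of $f_0$ is nonzero near the origin, so every $c_j=0$.

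It follows that $\Gamma(f_0)$ is nonsingular, and that $\Gamma(f)\ge cI$ on $\mathcal F_\rho$.

*The mean.* Put $f_\delta(x)=\delta^{-1}\int_x^{x+\delta}f$ and $P_k=\delta f_\delta(k\delta)$. Then $\mu=EY$ is given by
$$\mu(l)=\delta\sum_kf_\delta(k\delta)f_\delta(k\delta+l\delta).$$
By the Euler–Maclaurin formula, this is within $C\delta^{2J+2}$ of
$$\int f_\delta(x)f_\delta(x+l\delta)\,dx=E\,g(l\delta+\delta\tau),\qquad g(y)=\int f(x)f(x+y)\,dx .$$
The function $g$ is even and $g^{(2j)}(0)=(-1)^jR_j(f)$. Taylor's theorem and (C2) give
$$n\Big\|\mu-\sum_{j=0}^JR_j(f)\pi_j\Big\|\le CnH^{2J+5/2}\to0 .\tag{7.1}$$
The same expansion gives $\mu(l)=R(f)+O(H^2)$.

*The Hoeffding decomposition.* Define $k(x,y)\in\mathcal E$ by $\langle a,k(x,y)\rangle=a(b(x)-b(y))$. Its projection $k_1(x)=Ek(x,X)$ has the bounded entries $(P_{b(x)+l}+P_{b(x)-l})/(2\delta)$. Put
$$\ell(x)=2(k_1(x)-\mu),\qquad \kappa(x,y)=k(x,y)-k_1(x)-k_1(y)+\mu .$$
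Then
$$S:=n(Y-\mu)=\sum_{i=1}^n\{\ell(X_i)+z_i\},\qquad z_i=\frac2{n-1}\sum_{j<i}\kappa(X_i,X_j).\tag{7.2}$$
Expanding $k_1(x)$ in powers of $l\delta$ gives
$$\ell(x)=2\sum_{j=0}^pu_j(x)q_j+r(x),\qquad \sup_x\|r(x)\|\le CH^{2p+5/2}\le CH^2/\sqrt n .\tag{7.3}$$
Here $u_j(x)$ is $f_\delta^{(2j)}(\delta b(x))$ minus its mean. The $u_j$ are bounded and have covariance matrix $\Gamma(f)+O(\delta)$.

*The covariance.* We have $\Sigma:=\mathrm{Cov}\,S=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=n\,\mathrm{Cov}\,\ell(X),\qquad \Sigma_2=\frac{2n}{n-1}\,\mathrm{Cov}\,\kappa(X_1,X_2).$$
Since $E\langle a,k(X_1,X_2)\rangle^2=\delta\sum a(l)^2\mu(l)$ and $\|k_1(x)\|^2\le CH$, we have $\Sigma_2=2R(f)I+O(H)$ in operator norm.

Let $Q=I+n\sum_{j\le p}q_j\otimes q_j$. Then $V_f\ge cQ$ and $\sqrt n\|Q^{-1/2}q_j\|\le1$. Hence (7.3) yields
$$\|Q^{-1/2}(\Sigma-V_f)Q^{-1/2}\|_{HS}\le C\sqrt m\,H\to0,\qquad \Sigma\ge cQ .\tag{7.4}$$
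For covariances $V,V'\ge cQ$, Pinsker's inequality gives the dimension-free bound
$$d\{\mathcal N(v,V),\mathcal N(v',V')\}\le C\|v-v'\|+C\|Q^{-1/2}(V-V')Q^{-1/2}\|_{HS}.\tag{7.5}$$

### 7.2. The Characteristic Function of the Table

For $\theta\in[-\pi,\pi]^{m+1}$, set $\theta_{-l}=\theta_l$ and $a_\theta(l)=(n-1)\theta_l/2$. Then $\theta\cdot N=\langle a_\theta,nY\rangle$.

**Lemma 7.1.** $\ |Ee^{i\theta\cdot N}|^2\le Cn\exp\{-c\min(1/H,\|a_\theta\|^2)\}$.

*Proof.* Assume $\theta\neq0$. Split the sample into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\nu_k$ be the bin counts of the second group. The part of $\theta\cdot N$ involving both groups is $\sum_{j\le n_1}\sum_{|l|\le m}\theta_l\nu_{b_j+l}$.

Apply Cauchy–Schwarz over the first group, and expand the square using an independent copy of the second group, with counts $\nu'$. This gives
$$|Ee^{i\theta\cdot N}|^2\le E\Big|\sum_kP_ke^{iy_k}\Big|^{n_1},\qquad y_k=\sum_{|l|\le m}\theta_l(\nu_{k+l}-\nu'_{k+l}).\tag{7.6}$$
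Multinomial counts are independent Poisson counts conditioned on their total. At the cost of a factor $Cn$ in (7.6), we may thus take all $\nu_k,\nu_k'$ to be independent Poisson variables with means $n_2P_k$.

Fix a compact interval on which $f_0>0$. Its bins have $P_k\ge c\delta$, and it contains at least $c/H$ disjoint blocks of $4M$ consecutive bins. In each block, pair every bin $k$ of the second quarter with bin $k+M$, and put $W_k=1-\cos(y_k-y_{k+M})$. Let $\Xi$ be the sum of the $M$ variables $W_k$ in a block. The variables $\Xi$ of different blocks are independent. Since $|e^{iy}+e^{iy'}|\le2-\frac12\{1-\cos(y-y')\}$,
$$\Big|\sum_kP_ke^{iy_k}\Big|^{n_1}\le\exp\Big(-cn\delta\sum_{\text{blocks}}\Xi\Big).\tag{7.7}$$

We claim that $\Pr(W_k\ge c\omega)\ge c$, where $\omega=\min(1,\|a_\theta\|^2/n)$. Write $|\theta|^2=\sum_{|l|\le m}\theta_l^2$. Let $\lambda_0=cn\delta\ge1$ be a lower bound for the Poisson means in the blocks. Put $\lambda=\min(\lambda_0,|\theta|^{-2})$, so that $\lambda|\theta|^2\asymp\omega$.

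The windows defining $y_k$ and $y_{k+M}$ are disjoint. Splitting the Poisson counts therefore gives $y_k-y_{k+M}=\eta+\eta_0$. Here $\eta=\sum_{|l|\le m}\theta_l\zeta_l$, the $\zeta_l$ are independent Poisson($\lambda$), and $\eta_0$ is independent of $\eta$.

Let $\eta'$ be a further independent copy of $\eta$, and put $W^\circ=1-\cos(\eta-\eta')$. Then
$$EW^\circ=1-\exp\Big\{-2\lambda\sum_l(1-\cos\theta_l)\Big\}\ge c\lambda|\theta|^2 .$$
Also $E(W^\circ)^2\le C\lambda^2|\theta|^4$. This is trivial if $\lambda|\theta|^2=1$. Otherwise $\lambda\ge1$, and it follows from $E(\eta-\eta')^4=2\lambda\sum\theta_l^4+12\lambda^2|\theta|^4$.

The Paley–Zygmund inequality gives $\Pr(W^\circ\ge c\omega)\ge c$. Now $W^\circ\le2W_k+2W_k'$, where $W_k'=1-\cos(\eta'+\eta_0)$ has the law of $W_k$. This proves the claim.

In one block, the number of $k$ with $W_k\ge c\omega$ is at most $M$ and has mean at least $cM$. Hence $\Pr(\Xi\ge cM\omega)\ge c$. Since $nH\ge1$,
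$$Ee^{-cn\delta\Xi}\le e^{-c\min(1,\,nH\omega)}=e^{-c\min(1,\,H\|a_\theta\|^2)} .$$
Multiplying over the blocks in (7.7) proves the lemma. ∎

### 7.3. Stability Under Shifts

Put $\tilde S=n(\tilde Y-\mu)$. The linear map $N\mapsto nY$ sends $[-1,1]^{m+1}$ into a ball of radius $C\sqrt m/(n\sqrt\delta)$, which is at most $\Delta:=C\sqrt{m/n}$. In particular $\|\tilde S-S\|\le\Delta$.

**Lemma 7.2.** *For every $v\in\mathcal E$,*
$$d(\tilde S,\tilde S+v)\le C\sqrt{m\log n}\,(\|v\|+\Delta)+2/n .$$

*Proof.* Let $T=C_1\sqrt{m\log n}$ with $C_1$ large. Since $mH\log n\to0$, Lemma 7.1 gives $|Ee^{i\theta\cdot N}|\le n^{-2m-3}$ whenever $\|a_\theta\|>T$.

First let $v$ be the image of an integer vector $z$, so that $\theta\cdot z=\langle a_\theta,v\rangle$. Put $\epsilon=T\|v\|$. We may assume $0<\epsilon\le1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. On $[-\pi,\pi]$ expand
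$$(e^{it}-1)\chi(t/\epsilon)=\sum_j\gamma_je^{ijt}.$$
The direct bound and two integrations by parts give $|\gamma_j|\le C\min(\epsilon^2,j^{-2})$. Thus $\sum|\gamma_j|\le C\epsilon$.

Let $F$ be the mass function of $N$, and put
$$D(x)=F(x-z)-F(x)-\sum_j\gamma_jF(x-jz).$$
The Fourier transform of $D$ vanishes when $\|a_\theta\|\le T$, because then $|\theta\cdot z|\le\epsilon$. Elsewhere its modulus is at most $2n^{-2m-3}$. By inversion, $|D(x)|\le2n^{-2m-3}$ for all $x$.

There are at most $2n^{2m+2}$ points with $F(x-z)\ne F(x)$. Summing over these points gives
$$\sum_x|F(x-z)-F(x)|\le C\epsilon+4/n .$$

For real $z$, write $N+U+z=N+\lfloor U+z\rfloor+\{U+z\}$, and note that $N+\{U+z\}$ has the law of $N+U$. Condition on $U$ and apply the integer case to $\lfloor U+z\rfloor$, whose image has norm at most $\|v\|+\Delta$. ∎

### 7.4. Proof of Theorem 3.1

*Smoothing.* Let $\Pi$ be the orthogonal projection onto $\mathrm{span}(q_0,\dots,q_p)$, and put
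$$\Omega=\epsilon_0^2\Pi+\epsilon_1^2I,\qquad \epsilon_0=\frac1{\sqrt m\log n},\qquad\epsilon_1=\frac1{m\log n}.$$
Let $\xi\sim\mathcal N(0,\Omega)$ be independent of everything else. Then $E\|\xi\|\le C\epsilon_0$, so Lemma 7.2 gives $d(\tilde S,\tilde S+\xi)\to0$. Also $d(\tilde S+\xi,S+\xi)\le\Delta/\epsilon_1\to0$.

Since $\|\Omega\|_{HS}\to0$, relations (7.1), (7.4), and (7.5) reduce the theorem to
$$d\{S+\xi,\ \mathcal N(0,\Sigma+\Omega)\}\to0 .\tag{7.8}$$

*Replacement.* The terms $d_i=\ell(X_i)+z_i$ of (7.2) are martingale differences, and
$$\mathrm{Cov}\,d_i=\frac{\Sigma_1}n+\frac{2(i-1)}{n(n-1)}\Sigma_2 .$$
Therefore
$$\Lambda_i:=\Omega+\sum_{k>i}\mathrm{Cov}\,d_k\ \ge\ \Omega+c(1-i/n)Q .$$
Put $\beta=\min(n\epsilon_1^2,\epsilon_0^2/H)$, which tends to infinity by (C3), and $D_i=n-i+\beta$. Because $\|q_j\|^2\le CH$, we have $\Lambda_i\ge cD_i\,q_j\otimes q_j$ for $j\le p$. With (7.3), these inequalities give
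$$\|\Lambda_i^{-1}\|\le\frac{Cn}{n-i+n\epsilon_1^2}\le\frac{Cn}{D_i},\qquad \sup_x\|\Lambda_i^{-1/2}\ell(x)\|^2\le\frac C{D_i}.\tag{7.9}$$

For a Borel set $\mathcal B$, let $\psi_i(s)=\Pr\{s+\mathcal N(0,\Lambda_i)\in\mathcal B\}$. Differentiating the normal density gives, for symmetric $G$ and any $v$,
$$|\mathrm{tr}(G\nabla^2\psi_i)|\le\sqrt2\,\|\Lambda_i^{-1/2}G\Lambda_i^{-1/2}\|_{HS},\qquad |\nabla^3\psi_i[v,v,v]|\le C\|\Lambda_i^{-1/2}v\|^3 .$$
Replace $d_n,d_{n-1},\dots,d_1$ in turn by independent centered normal vectors with the same covariances. In each Taylor expansion the first-order terms have mean zero. Writing $C_i=E(d_i\otimes d_i\mid X_1,\dots,X_{i-1})$, we find that the distance in (7.8) is at most
$$C\sum_iE\|\Lambda_i^{-1/2}(C_i-EC_i)\Lambda_i^{-1/2}\|_{HS}+C\sum_iE\|\Lambda_i^{-1/2}d_i\|^3 .\tag{7.10}$$
The normal third moments are absorbed in the last sum, since they are at most $C(E\|\Lambda_i^{-1/2}d_i\|^2)^{3/2}$.

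*Coordinates.* Let $e_r$, $0\le r\le m$, be the nonnegative unit vector of $\mathcal E$ supported on $\{\pm r\}$. Put $\kappa_r=\langle e_r,\kappa\rangle$. Then $\kappa_r(x,y)=e_r(b(x)-b(y))+O(\sqrt\delta)$, so
$$\sup_yE|\kappa_r(X,y)|^k\le C\delta^{1-k/2},\qquad k=1,2,4.\tag{7.11}$$

*The first sum in (7.10).* The $\ell\otimes\ell$ part of $C_i$ is nonrandom. The $(r,s)$ entry of the $z_i\otimes z_i$ part is
$$\frac4{(n-1)^2}\sum_{j,k<i}G_{rs}(X_j,X_k),\qquad G_{rs}(y,y')=E\,\kappa_r(X,y)\kappa_s(X,y').$$
The function $G_{rs}$ is bounded and has mean zero in each argument. It is $O(\delta)$ unless $b(y)-b(y')\in\{\pm r\pm s\}$. Thus $EG_{rs}(X_1,X_2)^2\le C\delta$, and the entry has variance at most $Cn^{-4}(n^2\delta+n)\le C\delta/n^2$. By (7.9), this part contributes at most $Cm\sqrt\delta/D_i$ to the $i$th term.

After left multiplication by $\Lambda_i^{-1/2}$, column $r$ of the $\ell\otimes z_i$ part is
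$$\frac2{n-1}\sum_{j<i}E\{\Lambda_i^{-1/2}\ell(X)\kappa_r(X,X_j)\mid X_j\}.$$
The summands are independent and centered. By (7.9) and (7.11), their norms are at most $C\sqrt{\delta/D_i}$. Summing squares over the columns, and multiplying on the right by $\Lambda_i^{-1/2}$, gives a contribution of at most $C\sqrt{m\delta}/D_i$. The transposed part obeys the same bound.

The first sum is therefore at most
$$Cm\sqrt\delta\sum_iD_i^{-1}\le C\sqrt{mH}\log n\to0 .$$

*The second sum in (7.10).* Given $X_i$, each coordinate of $z_i$ is a sum of independent centered terms. By (7.11), its fourth moment is at most $Cn^{-4}(n^2+n/\delta)\le C/n^2$. Hence $E\|z_i\|^3\le C(m/n)^{3/2}$. By (7.9), the second sum is at most
$$C\sum_i\Big\{D_i^{-3/2}+\frac{m^{3/2}}{(n-i+n\epsilon_1^2)^{3/2}}\Big\}\le\frac C{\sqrt\beta}+\frac{Cm^{5/2}\log n}{\sqrt n}\to0 .$$
This proves (7.8). ∎

### 7.5. Proofs of Theorem 3.2 and Corollary 3.3

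*The dual basis.* The Gram matrix of the vectors $H^{-2j-1/2}\pi_j$, $0\le j\le J$, depends only on $m$. It is nonsingular for $m\ge J$ and has a nonsingular limit as $m\to\infty$. Hence $\|w_j\|\asymp H^{-2j-1/2}$.

Each $q_k$ is a combination of $\pi_0,\dots,\pi_k$ with bounded coefficients, the last being $(-1)^k$. It follows that
$$\frac{\langle w,V_fw\rangle}{n^2}=s_n(f)^2,\qquad \frac{\langle w_j,V_fw_j\rangle}{n^2}\le C\Big(\frac1{n^2H^{4j+1}}+\frac1n\Big)\to0 .\tag{7.12}$$

*Part (b).* We have $n|\langle w,\tilde Y-Y\rangle|\le\Delta\|w\|=o(ns_n(f))$. By Theorem 3.1, $\{\langle w,Y\rangle-R_p(f)\}/s_n(f)$ is asymptotically standard normal, uniformly on $\mathcal F_\rho$. As $\rho\to0$, the ratios $s_n(f)/s_n(f_0)$ and $R_p(f)/R_p(f_0)$ tend to 1 uniformly in $n$ and $f$. The delta method gives (3.2).

*Part (a).* Write $V=V_{f_0}$ and $s=s_n(f_0)$. The operator $V$ preserves $\mathrm{span}(\pi_0,\dots,\pi_J)$, so
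$$\frac{Vw}{n^2s}=\sum_{j=0}^Jc_j\pi_j,\qquad c_j=\frac{\langle w_j,Vw\rangle}{n^2s}.$$
Here $c_p=s$. By Cauchy–Schwarz and (7.12), every $c_j\to0$, and $c_0=O(n^{-1/2})$.

The linear independence in Section 7.1 provides smooth functions $g_0,\dots,g_J$, compactly supported in $\{f_0>0\}$, such that
$$\int g_k=0,\qquad 2(-1)^j\int f_0^{(2j)}g_k=1\{j=k\}.$$
The map $x\mapsto(R_j(f_0+\sum_kx_kg_k))_{j\le J}$ then has identity Jacobian at $x=0$.

Fix $L>0$. For $|u|\le L$ and large $n$, the inverse function theorem gives densities $f_u=f_0+\sum_kx_k(u)g_k\in\mathcal F_\rho$ with
$$R_j(f_u)=R_j(f_0)+uc_j,\qquad 0\le j\le J .$$
Uniformly in $u$, we have $x(u)\to0$, $\Gamma(f_u)\to\Gamma(f_0)$, and $\sqrt m\,|R(f_u)-R(f_0)|\to0$. Hence $\|Q^{-1/2}(V_{f_u}-V)Q^{-1/2}\|_{HS}\to0$.

By Theorem 3.1 and (7.5), the law of $n\tilde Y$ under $f_u$ is uniformly within $o(1)$, in total variation, of
$$\mathcal N\Big(y_0+\frac{uVw}{ns},\,V\Big),\qquad y_0=n\sum_jR_j(f_0)\pi_j .$$
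For an observation $y$ from this family, $Z=\langle w,y-y_0\rangle/(ns)$ is sufficient and has law $\mathcal N(u,1)$.

Let $\hat u$ be any randomized estimate based on $Z$. An interval of length $2t$ has standard normal mass at most $2\Phi(t)-1$. Integrating first over $u$ for each $|Z|\le L$ gives
$$\frac1{2L}\int_{-L}^L\Pr\nolimits_u(|\hat u-u|\le t)\,du\le2\Phi(t)-1+\frac1{2L}\int_{-L}^L\Pr\nolimits_u(|Z|>L)\,du\le2\Phi(t)-1+\frac1L .$$

Given a selector, put $\hat u=\{1-\hat h/h^*(f_0)\}/\sigma_n$. Since $h^*(f_u)/h^*(f_0)=1-u\sigma_n+O(\sigma_n^2)$, the event in (a) implies $|\hat u-u|\le t+o(1)$. The upper limit in (a) is thus at most $2\Phi(t)-1+1/L$. Let $L\to\infty$. ∎

*The constants.* Let $t_k$ be the monic orthogonal polynomial of degree $k$ on $\{-m,\dots,m\}$. Its classical norm (Szegő 1975, Section 2.8) is
$$\sum_lt_k(l)^2=\frac{(k!)^4}{(2k)!\,(2k+1)!}\,M\prod_{j=1}^k(M^2-j^2).$$
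If $J=p$, then $w$ is proportional to $t_{2p}$, and
$$\|w\|^2=\frac{\{(2p)!\}^2}{\delta^{4p+1}\sum_lt_{2p}(l)^2}.$$
This gives both exact formulas.

For $p=2$ and $m\to\infty$, convergence of the Gram matrices gives
$$B^2\to\sum_{j=2}^J(4j+1)L_{2j}^{(4)}(0)^2,$$
where $L_k$ is the Legendre polynomial. For $k=4,6,8$ the derivatives $L_k^{(4)}(0)$ are $105$, $-472.5$, and $1299.375$. The partial sums are $315^2$, $1732.5^2$, and $5630.625^2$. ∎

### 7.6. Proof of Theorem 4.1

Put $h=h^*e^x$ for $|x|\le\log b$, and let $G(x)=nh^*LCV(h)/R(K)$. Set $L_4=0$ outside $[-1,1]$. Then $(uK_4(u))'=\frac{15}4L_4(u)$ for $u\ne\pm1$. The function $G$ is absolutely continuous, and almost everywhere
$$G'(x)=-e^{-x}+\frac{945}{32h^{*4}R(f'')}\cdot\frac1{n(n-1)}\sum_{i\ne j}\frac1{2h}L_4\Big(\frac{X_i-X_j}{2h}\Big).$$
The function $L_4$ is even and orthogonal to cubics, with $\int u^4L_4=16/315$ and $R(L_4)=2/9$. Taylor expansion of the mean gives
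$$G'(x)=e^{4x}-e^{-x}+O(h^{*2})+\xi(x),$$
where $\xi(x)$ is a centered U-statistic.

Up to a constant factor and centering, the first-order projection of $\xi(x)$ is $h^{*-4}\int L_4(u)f(y+2hu)\,du$. This function and its derivative in $x$ are bounded, by orthogonality to cubics. So the linear part of $\xi(0)$ has variance $O(1/n)$, and that of $\xi(x)-\xi(0)$ has variance $O(x^2/n)$.

The squared $L_2$ distance between the kernels $(2h)^{-1}L_4(\cdot/2h)$ at $h$ and at $h^*$ is $O(|x|/h^*)$. Since $n^{-2}h^{*-9}\asymp h^*$, adding the degenerate part gives
$$E\{\xi(x)-\xi(0)\}^2\le Ch^*|x| .\tag{7.13}$$

We next use Theorem 1 of Hall (1984). It states that, for a symmetric degenerate kernel $H_n$, the sum $\sum_{i<j}H_n(X_i,X_j)$ is asymptotically normal with variance $n^2EH_n^2/2$ if
$$\frac{EG_n^2+EH_n^4/n}{(EH_n^2)^2}\to0,\qquad G_n(x,y)=EH_n(X,x)H_n(X,y).$$
For the degenerate part of $L_4((x-y)/2h^*)$ we have $EH_n^2\sim\frac49h^*R(f)$, $EH_n^4=O(h^*)$, and $EG_n^2=O(h^{*3})$. Hence $\xi(0)/5$ is asymptotically normal with standard deviation (4.2), which is of order $\sqrt{h^*}$.

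Let $Z(r)=\int_{-r}^r|\xi(y)-\xi(0)|\,|y|^{-1}dy$. By (7.13), $EZ(r)\le C\sqrt{h^*r}$. For $|x|\le r$,
$$|G(x)-G(0)-g(x)-x\xi(0)|\le|x|\{Ch^{*2}+Z(r)\},$$
where $g(x)=(e^{4x}-1)/4+e^{-x}-1$. This function satisfies $g(x)\ge cx^2$ and $g(x)=\frac52x^2+O(|x|^3)$.

Taking $r=\log b$ shows that the minimizer $\tilde x$ is $O_P(\sqrt{h^*})$. Now take $r=h^{*1/4}$ and compare $G(\tilde x)$ with $G(-\xi(0)/5)$. This gives $\{\tilde x+\xi(0)/5\}^2=o_P(h^*)$, and the theorem follows. ∎

### 7.7. Proof of Theorem 5.1

All probability statements here are uniform on $\mathcal F_\rho$.

*No accidental relations.* A fixed nontrivial integer relation $\sum c_ib_i=0$ has probability at most $\max_kP_k\le C\delta$. There are at most $(2n+1)^6$ relations with $\sum|c_i|\le6$. With probability tending to one, none of them holds, and we work on that event.

Each element of $\mathcal D=\{\pm l:1\le l\le m,\ N_l>0\}$ then equals $b_i-b_j$ for exactly one ordered pair $(i,j)$. Call integers $s_1<\dots<s_r$, with $4\le r\le n$, a *chain* if $s_v-s_u\in\mathcal D$ whenever $0<v-u\le3$. The table determines all chains.

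*Every chain is congruent to part of the binned sample.* Suppose that $b_i-b_j$, $b_k-b_l$, and their difference all lie in $\mathcal D$. The resulting relation must be trivial, which forces $i=k$ or $j=l$.

Apply this to the three differences between the first of four consecutive chain points and the other three. They correspond to three distinct ordered pairs that agree pairwise in some coordinate. Such pairs must all agree in the same coordinate. So a map $x\mapsto\pm x+c$ sends the four points into $\{b_1,\dots,b_n\}$.

Two such maps coincide if both send the same three points into the sample. For equal signs, this follows from uniqueness of differences. For opposite signs, let the images be $y_1,y_2,y_3$ and $y_1',y_2',y_3'$. Then $y_2-y_1=y_1'-y_2'$ and $y_3-y_1=y_1'-y_3'$. Uniqueness gives $y_2=y_1'=y_3$, which is impossible. Consecutive quadruples share three points, so one map serves the whole chain.

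*There is a long chain.* The length of $I_n$ lies between $c$ and $n^{11/20}$. Divide it into intervals with lengths between $n^{-2/5}/20$ and $n^{-2/5}/10$. Each has probability at least $cn^{-19/20}$, so all are occupied with probability tending to one.

Four consecutive observations in $I_n$ then span at most $3H/5$. The bin indices of the observations in $I_n$ therefore form a chain. By (C4) and $f\le2f_0$, a longest chain omits $o_P(\sqrt n)$ observations. Choose a longest chain by any fixed rule.

*Estimation.* Let $W$ be a smooth, even, compactly supported function with integral 1 and vanishing moments of orders $1,\dots,2p+1$. Put $g=n^{-1/(4p+2)}$ and $\Psi(y)=(-1)^pg^{-2p-1}W^{(2p)}(y/g)$. Uniformly in $x$,
$$E\Psi(x-X)=(-1)^pf^{(2p)}(x)+O(g^{2p+2}),\qquad E\Psi(x-X)^2\le Cng,\qquad|\Psi|\le C\sqrt n .$$
The full-sample statistic $\sum_{i\ne j}\Psi(X_i-X_j)/\{n(n-1)\}$ thus has bias $o(n^{-1/2})$, and its degenerate part has variance $o(1/n)$. It is asymptotically normal with mean $R_p(f)$ and variance $4\Gamma_{pp}(f)/n$.

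Bernstein's inequality, applied conditionally on $X_i$, and a union bound give
$$\max_i\Big|n^{-1}\sum_{j\ne i}\Psi(X_i-X_j)\Big|=O_P(1).$$
Deleting any $k$ observations from the double sum therefore changes the statistic by at most $O_P(k/n)+Ck^2n^{-3/2}$. This is $o_P(n^{-1/2})$ when $k=o_P(\sqrt n)$. Binning changes the statistic by at most $C\delta g^{-2p-2}=o(n^{-1/2})$.

Since $\Psi$ is even, the statistic
$$\tilde R=\frac1{n(n-1)}\sum_{u\ne v}\Psi\{\delta(s_u-s_v)\},$$
computed from the chosen chain, has the same normal limit. Substitute $\tilde R$ for $R_p(f)$ in (2.1), taking $\hat h=1$ if there is no chain or $\tilde R\le0$. The delta method and continuity in $f$ as $\rho\to0$ complete the proof. ∎
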